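\documentclass[12pt,letterpaper,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{\textbf{Sharp Panel-Length Requirements and Efficient Estimation for Marginal Structural Models with Propensity-Score Fixed Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
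Unit fixed effects in the propensity score can remove time-constant unmeasured confounding from a marginal structural model, even if the outcome is recorded only once. Blackwell and Yamauchi proved that this works when the number of periods $T$ is proportional to the number of units $N$ and the data mix quickly. We determine how long the panel has to be. If the mixing coefficients decay with exponent $\mu>0$ and the outcome has $q>2$ moments, then centered root-$N$ inference is possible throughout the model if and only if $N\log T=o(T^{1+2\mu(1-1/q)})$. New weights attain this boundary for logit and probit propensity scores, with no stationarity, no model for feedback, and no knowledge of $\mu$ or $q$. Under the original mixing and moment conditions, $T\ge N^{1/9}$ always suffices. An augmented estimator also lowers the asymptotic variance to the efficiency bound of an analyst who observes the fixed effects. Strictly inside the boundary, the weights accommodate growing treatment windows and unbounded fixed effects.
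\end{abstract}

\section{Introduction}

Many studies follow a treatment over time and record a single outcome at the end. A candidate chooses advertisements every week, for example, but faces the voters once. Marginal structural models (MSMs), fitted by inverse probability of treatment weighting (IPTW), are the standard tool for such data \citep{RHB00}. They ordinarily require that every confounder be measured.

\citet{BY21} showed that a time-constant confounder may go unmeasured if the propensity score contains a unit fixed effect. Their estimator, IPTW-FE, has the same limit distribution as the \emph{oracle} estimator that uses the true weights. Their theorem assumes that $N/T$ has a finite positive limit, that the data are strongly mixing with an exponent above four, that the treatment window is fixed, and that propensity scores stay away from zero and one. Most panels have far more units than periods. It is therefore important to know how short the panel can be, and whether the oracle's variance is the best available.

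This paper answers both questions. Let $\bar a_T$ bound the mixing coefficient at lag $T/10$, and let the outcome have $q>2$ moments. We prove that the minimax rate for the MSM parameters is $N^{-1/2}+\rho_T$, where
\begin{equation}\label{eq:rho}
\rho_T=\bar a_T^{\,1-1/q}\sqrt{\frac{\log(e/\bar a_T)}{T}} .
\end{equation}
This holds for every $\bar a_T$ between $\exp(-T^{1/8})$ and $1$, a range that includes all polynomial mixing rates and no mixing at all. Our estimator has the oracle limit whenever $\sqrt N\rho_T\to0$ (Theorem~\ref{thm:main}). If this condition fails, no estimator has a centered normal limit throughout the model (Theorem~\ref{thm:lower}). Under the same condition, an augmented estimator improves on the oracle and reaches the efficiency bound of the model in which the confounder is observed (Theorem~\ref{thm:eff}). Finally, the window may grow like $\log T$, and in the logit model the fixed effects may be Gaussian (Theorem~\ref{thm:grow}).

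These results have limits. We keep the assumption of a correctly specified propensity score with a scalar effect. The lower bound is a worst case over laws that may change with $T$. Our conditions under geometric mixing and in Theorem~\ref{thm:grow} are sufficient, and we do not claim that they are necessary. The tuning constants are chosen for the proofs, and we report no numerical evidence.

Our work belongs to the literature on incidental parameter bias. \citet{HN04}, \citet{HK11} and \citet{FW16} remove its leading term, and \citet{DJ15} remove further terms under stationarity. \citet{BJW24} obtain corrections of any fixed order, and \citet{BDPW26} estimate average effects with exponentially small bias. These last two methods use a known likelihood given covariates and fixed effects, and the second explicitly excludes feedback to later covariates. In an MSM, neither the feedback nor the outcome distribution is modeled. Theorem~\ref{thm:lower} shows that bias removal to all orders is then impossible under polynomial mixing. \citet{BDG23,BDG25} document failures of identification under feedback when $T$ is fixed. \citet{Zhang26} gives doubly robust estimators under dynamic selection and latent heterogeneity, using long histories of pretreatment outcomes that are unavailable here.

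We borrow several ideas. Expanding a functional around a pilot estimate and estimating the terms from separate data is an established device for independent observations \citep{ZLZ21,KL23}. Our recursion is a sequential version that tolerates feedback. Gaps in time were used to split dependent panels by \citet{SGCT23}. The augmentation is that of \citet{Robins00} and \citet{BR05}, with cross-fitting as in \citet{CCDDHNR18}.

Section~\ref{s:simple} explains the problem without covariates, and Section~\ref{s:review} reviews IPTW-FE. Section~\ref{s:main} presents the estimators and the four theorems, and Section~\ref{s:end} concludes. Proofs and supporting lemmas are in the appendices.

\section{Simple Illustration: Repeated Experiments with Carryover}\label{s:simple}

Suppose that, given an unobserved $\alpha_i$, the treatments $D_{i1},\dots,D_{iT}$ are independent Bernoulli variables with mean $\pi_i$ bounded away from zero and one. Let $Y_i(1)$ be the outcome when the last treatment is set to one and the earlier ones are left alone. The IPTW-FE estimator $\widehat\tau$ of $\tau=\E[Y_i(1)]$ is the weighted mean of the outcomes of units with $D_{iT}=1$, with weights $T/\sum_tD_{it}$. One period of carryover is enough to bias it.

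\begin{proposition}\label{prop:simple}
Let $\pi_i=1/2$ and $Y_i(1)=D_{i,T-1}$. If $N,T\to\infty$ and $N/T^2\to\lambda<\infty$, then $\sqrt N(\widehat\tau-\tau)\overset{d}{\to}\mathcal N(-\sqrt\lambda/2,\,1/2)$.
\end{proposition}

So IPTW-FE needs $N=o(T^2)$ however quickly the data mix. For a better weight, let $S_i$ count the treatments in the first $m=\lfloor T/2\rfloor$ periods, and use $w_i=(m+1)/(S_i+1)$. The binomial theorem gives $\E[w_i\mid\alpha_i]=\{1-(1-\pi_i)^{m+1}\}/\pi_i$. Up to an exponentially small term, the bias of $D_{iT}w_iY_i$ is therefore
\[
\E\big[\pi_i\Cov(w_i,Y_i(1)\mid\alpha_i)\big].
\]
The weight has noise of order $T^{-1/2}$, and this noise matters only to the extent that the outcome remembers the first half of the panel. These are the two factors in \eqref{eq:rho}. The logarithm appears because the outcome may remember exactly those histories in which the noise is unusually large.

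\section{Review of Weighting with Propensity-Score Fixed Effects}\label{s:review}

In period $t$ we observe a covariate vector $X_{it}$ and then a treatment $D_{it}\in\{0,1\}$. After period $T$ we observe $Y_i=Y_i(\overline D_{iT})$, where bars denote histories. Write $\cH_{it}=\sigma(\alpha_i,\overline X_{it},\overline D_{i,t-1})$. The regressor vector $V_{it}$ is a known function of $X_{it}$, and $X_{it}$ may contain lagged covariates and treatments. Let $F$ be the logistic or the standard normal distribution function.

\begin{assumption}[Ignorability Given the Fixed Effect]\label{a:ign}
For all $t$ and $\overline d\in\{0,1\}^T$, we have $Y_i(\overline d)\indep D_{it}\mid \overline X_{it},\overline D_{i,t-1}=\overline d_{t-1},\alpha_i$, and $\hP(D_{it}=1\mid\cH_{it})=F(V_{it}^\top\beta_0+\alpha_i)$.
\end{assumption}

The \emph{window} consists of the periods $t_j=T-K+j$ for $j=1,\dots,K$, and $\underline D_i$ collects its treatments. For $d\in\{0,1\}^K$, let $Y_i(d)=Y_i(\overline D_{i,T-K},d)$. The MSM states that $\tau_d:=\E[Y_i(d)]=g(d;\gamma_0)$, with $\gamma_0\in\mathbb R^J$. Define
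\[
w_{ij}^d(\beta,\alpha)=\frac{\one\{D_{it_j}=d_j\}}{F(V_{it_j}^\top\beta+\alpha)^{d_j}\{1-F(V_{it_j}^\top\beta+\alpha)\}^{1-d_j}},\qquad
W_{ij}^d=\prod_{s\le j}w_{is}^d,\qquad W_i=\sum_dW_{iK}^d .
\]
Omitted arguments are $(\beta_0,\alpha_i)$. Integrating out the window treatments in reverse order gives the usual identities $\E[W^d_{iK}]=1$ and $\E[W_{iK}^dY_i]=\tau_d$. For a chosen function $h$ with values in $\mathbb R^J$, the variable $U_i=W_ih(\underline D_i)\{Y_i-g(\underline D_i;\gamma_0)\}$ thus has mean zero. The oracle variance is
\[
\cV=G^{-1}\E[U_iU_i^\top]G^{-\top},\qquad G=-\sum_dh(d)\,\partial_\gamma g(d;\gamma_0)^\top .
\]

Set $Z_{it}=(X_{it},D_{it})$ for $t\le T$ and $Z_{i,T+1}=(Y_i(d))_d$. The conditional strong mixing coefficient is
\[
a_i(m)=\sup_t\sup_{E,E'}\big|\hP(E\cap E'\mid\alpha_i)-\hP(E\mid\alpha_i)\hP(E'\mid\alpha_i)\big|,
\]
where $E\in\sigma(Z_{is}:s\le t)$ and $E'\in\sigma(Z_{is}:s\ge t+m)$.

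IPTW-FE solves the sample version of $\E[U_i]=0$ with maximum likelihood estimates in place of $(\beta_0,\alpha_i)$. Theorem~1 of \citet{BY21} states that it is asymptotically normal with variance $\cV$. Besides regularity conditions, that theorem assumes that $N/T$ has a limit in $(0,\infty)$, that the outcome has $4+\nu$ conditional moments for some $\nu>0$, and that $\sup_ia_i(m)=O(m^{-\mu})$ with $\mu>4(8+\nu)/\nu$.

\section{Sequentially Corrected Weighting Estimators}\label{s:main}

\subsection{Setting and Assumptions}

Throughout, $N,T\to\infty$ at arbitrary relative rates. The law of a unit may depend on $(N,T)$, but the constants below do not. The window length $K$ is fixed until Section~\ref{s:grow}. We write $\norm\cdot_p$ for the $L^p$ norm.

\begin{assumption}[Treatment Process]\label{a:treat}
Units are i.i.d., and the following hold.
\begin{enumerate}
\item (Bounds) $\norm{V_{it}}\le C_V$, $|\alpha_i|\le A$ and $\beta_0\in\Theta$, where $A>0$ and the compact convex set $\Theta$ are known.
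\item (Variation) With $V_{i\cdot}=T^{-1}\sum_tV_{it}$ and $\Omega_i=T^{-1}\sum_t(V_{it}-V_{i\cdot})(V_{it}-V_{i\cdot})^\top$, the eigenvalues of $\E[\Omega_i]$ are at least $c_V>0$.
\item (Memory) With $\ell=\lfloor T/10\rfloor$, we have $\E[a_i(\ell)]\le\bar a_T$ for a number $\bar a_T\in[\exp(-T^{1/8}),1]$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Outcome and MSM]\label{a:out}\leavevmode
\begin{enumerate}
\item (Moments) $\max_d\norm{Y_i(d)}_q\le C_Y$ for some $q\in(2,\infty]$.
\item (Identification) Each $g(d;\cdot)$ is continuously differentiable on a compact set $\Gamma$, and $\gamma_0$ lies in a compact subset $\Gamma_0$ of its interior. For every $\gamma_0\in\Gamma_0$, the matrix $G$ is invertible and $\gamma_0$ is the only root in $\Gamma$ of $\sum_dh(d)\{g(d;\gamma_0)-g(d;\gamma)\}$.
\end{enumerate}
\end{assumption}

Assumption~\ref{a:treat}(iii) is no restriction when $\bar a_T=1$, and in all cases $\rho_T=O(T^{-1/2})$. The bounds in Assumption~\ref{a:treat}(i) are already present in \citet{BY21}. They use a compact parameter space and bound the propensity score away from zero and one on a neighborhood of $(\beta_0,\alpha_i)$, which forces $V_{it}$ to be bounded. Assumptions~\ref{a:treat}(ii) and~\ref{a:out}(ii) spell out the conditions for identifying $\beta_0$ and $\gamma_0$ on which their argument also relies.

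\subsection{Proposed Method}

The main tool estimates $\varphi(\alpha_i)$, for an analytic function $\varphi$, from a run $I$ of $m$ consecutive periods. Put $r=m^{-1/6}$ and $B=\lceil m^{1/6}\rceil$. Take successive blocks $I_0,I_1,\dots,I_B$ from $I$, the first two of length $\lfloor m/3\rfloor$ and the others of length $\lfloor m/(3B)\rfloor$. Given $\beta\in\Theta$, let the pilot $\check\alpha=\check\alpha_i(\beta)$ minimize $|\sum_{t\in I_0}\{D_{it}-F(V_{it}^\top\beta+\alpha)\}|$ over $\alpha\in[-A,A]$. With $x_t=V_{it}^\top\beta+\check\alpha$, define for $b\ge1$
\[
\xi_b=\frac1{|I_b|}\sum_{t\in I_b}\frac{D_{it}-F(x_t)}{F'(x_t)},\qquad
\kappa_b(z)=\frac1{|I_b|}\sum_{t\in I_b}\frac{F(x_t+z)-F(x_t)-F'(x_t)z}{F'(x_t)} .
\]
Let $\bar\xi_b$ be $\xi_b$ clipped to $[-r^2,r^2]$, and let $P_b(z)=\bar\xi_b-\kappa_b(z)$. Now set
\begin{equation}\label{eq:rec}
u_0(z)=\varphi(\check\alpha+z),\qquad u_b(z)=P_b(z)\,\frac{u_{b-1}(z)-u_{b-1}(0)}{z},\qquad L^I_{i,\beta}\,\varphi=\sum_{b=0}^Bu_b(0).
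\end{equation}
The computation involves only power series truncated at degree $B$.

To see the idea, take $\beta=\beta_0$ and $\delta=\alpha_i-\check\alpha$. The target $u_0(\delta)$ equals the observable $u_0(0)$ plus $\delta$ times a known function of $\delta$. We replace the factor $\delta$ by $P_1(\delta)$. Apart from clipping, this has conditional mean $\delta$, yet it involves the unknown $\delta$ only at second order. The product $u_1(\delta)$ is a new and smaller target, which is passed to the next block. Each block corrects quantities that are already determined, so the covariates may respond to past treatments in any way.

The estimator has three steps.
\begin{enumerate}[label=\arabic*.]
\item \emph{Initial slope.} Let $\widetilde\beta$ be the slope in the maximizer of $\sum_{i,t}\{D_{it}x_{it}-\int_0^{x_{it}}F\}$, where $x_{it}=V_{it}^\top\beta+\alpha_i'$, over $(\beta,\alpha_1',\dots,\alpha_N')\in\Theta\times[-A,A]^N$. For the logit this is maximum likelihood.
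\item \emph{Corrected slope.} Let $I'$ consist of the last $m'=\lfloor T/\log T\rfloor$ periods. Let $\mathcal S$ be the set of ordered pairs $(t,u)$ with $t,u\le T-m'$ and $|t-u|\ge\ell$. Define
\[
s_i(\beta,\alpha)=\frac1{T^2}\sum_{(t,u)\in\mathcal S}(V_{it}-V_{iu})\,F'(V_{iu}^\top\beta+\alpha)\,\{D_{it}-F(V_{it}^\top\beta+\alpha)\}
\]
and $\widehat s(\beta)=N^{-1}\sum_iL^{I'}_{i,\beta}\,s_i(\beta,\cdot)$. Let $\widehat\beta$ minimize $\norm{\widehat s(\beta)}$ over the $\beta\in\Theta$ with $\norm{\beta-\widetilde\beta}\le T^{-1/8}$.
\item \emph{Weighting.} With $I=\{1,\dots,\lfloor T/2\rfloor\}$, set $\widehat W_i=L^I_{i,\widehat\beta}\,W_i(\widehat\beta,\cdot)$ and $\widehat U_i(\gamma)=\widehat W_ih(\underline D_i)\{Y_i-g(\underline D_i;\gamma)\}$. Let $\widehat\gamma$ minimize $\norm{\sum_i\widehat U_i(\gamma)}$ over $\Gamma$.
\end{enumerate}
No step uses $\bar a_T$ or $q$, and the weights are defined for units that are always or never treated. The variance estimator is the sandwich $\widehat\cV=\widehat G^{-1}\{N^{-1}\sum_i\widehat U_i\widehat U_i^\top\}\widehat G^{-\top}$, where $\widehat G=N^{-1}\sum_i\partial_\gamma\widehat U_i$ and all terms are evaluated at $\widehat\gamma$.

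\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:ign}--\ref{a:out}, we have $\widehat\cV-\cV\overset{p}{\to}0$ and
\[
\widehat\gamma-\gamma_0=-G^{-1}\frac1N\sum_{i=1}^NU_i+o_p(N^{-1/2})+O_p(\rho_T).
\]
If also $\sqrt N\rho_T\to0$ and $\cV\to\cV_\infty$, then $\sqrt N(\widehat\gamma-\gamma_0)\overset{d}{\to}\mathcal N(0,\cV_\infty)$.
\end{theorem}

The proof is in Appendix~\ref{p:main}. The condition $\sqrt N\rho_T\to0$ holds in each of the following cases.
\begin{center}
\begin{tabular}{ll}
\toprule
Dependence & Panel length\\
\midrule
unrestricted & $N=o(T)$\\
mixing at any rate & $N=O(T)$\\
$\E[a_i(m)]=O(m^{-\mu})$, $\mu>0$ & $N\log T=o(T^{1+2\mu(1-1/q)})$\\
geometric mixing & $T\ge(\log N)^8$\\
\bottomrule
\end{tabular}
\end{center}
For $q=4+\nu$ and $\mu>4(8+\nu)/\nu$, the exponent in the third row exceeds $1+8(8+\nu)(3+\nu)/\{\nu(4+\nu)\}>9$. Under the mixing and moment conditions of \citet{BY21}, the requirement $T\asymp N$ can thus be replaced by $T\ge N^{1/9}$.

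\subsection{A Matching Lower Bound}

The remainder $\rho_T$ reflects a failure of identification, so no number of units can remove it. This is so for both links and for every MSM, even when $\beta_0$ is known.

\begin{theorem}\label{thm:lower}
Fix $F,K,A,q$, an MSM satisfying Assumption~\ref{a:out}(ii), and an interior point $\gamma_*$ of $\Gamma_0$. Take one regressor, and suppose $1\in\Theta$, $C_V\ge1$, $c_V\le1/2$ and $C_Y\ge2+\max_d|g(d;\gamma_*)|$. There is $c>0$ such that the following hold for all large $T$ and all $\bar a_T\in[\exp(-T^{1/8}),1]$.
\begin{enumerate}
\item For each $\gamma$ with $\norm{\gamma-\gamma_*}\le c\rho_T$, there is a law satisfying Assumptions~\ref{a:ign}--\ref{a:out} with $\beta_0=1$ and $\gamma_0=\gamma$. These laws all give the same distribution to the observed data.
\item For every $N$, every estimator $\widetilde\gamma$ and every coordinate $j$, some law satisfying the assumptions has $\hP\{|\widetilde\gamma_j-\gamma_{0j}|\ge \frac c4(N^{-1/2}+\rho_T)\}\ge1/4$.
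\item If $\sqrt N\rho_T\not\to0$, then along a subsequence there are two sequences of such laws for which no estimator makes $\sqrt N(\widetilde\gamma-\gamma_0)$ converge to a centered normal distribution under both.
\end{enumerate}
\end{theorem}

The laws in the proof (Appendix~\ref{p:lower}) satisfy $a_i(m)\le\bar a_T$ at every lag $m\ge1$, so the choice $\bar a_T=T^{-\mu}$ gives $\sup_ia_i(m)\le m^{-\mu}$. Their outcomes also have bounded $q$th moments given $(\alpha_i,\overline D_{iT},X_{iT})$. The third row of the table is therefore necessary, logarithm included, even under the stronger forms of the mixing and moment conditions used by \citet{BY21}.

\subsection{Efficient Estimation}

An analyst who observed $\alpha_i$ could improve on $\cV$ by modeling the outcome. For $\cH_{it_j}$-measurable variables $Q_{ij}^d$, and with $Q_{i,K+1}^d=Y_i$, let
\[
\psi_i^d(Q)=Q_{i1}^d+\sum_{j=1}^KW_{ij}^d\,(Q_{i,j+1}^d-Q_{ij}^d),\qquad \Sigma(Q)=\Var\big[(\psi_i^d(Q))_d\big].
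\]
The true regressions are $Q_{ij}^{*d}=\E[Y_i\prod_{s\ge j}w_{is}^d\mid\cH_{it_j}]$. If $\alpha_i$ is an observed baseline covariate and the covariate and outcome laws are unrestricted, then $\psi_i^d(Q^*)-\tau_d$ is the efficient influence function for $\tau_d$, whether or not the propensity score is known \citep{Robins00,BR05}. The resulting bound for $\gamma_0$ is $\{\dot g^\top\Sigma(Q^*)^{-1}\dot g\}^{-1}$, where $\dot g$ is the Jacobian of $g(\gamma)=(g(d;\gamma))_d$ at $\gamma_0$.

This bound can be reached without observing $\alpha_i$. Split the units into two halves. For each unit, let $\widehat Q_{ij}^d$ be a prediction fitted on the other half. It may use the unit's own data only from periods after $3T/4$ and before $D_{it_j}$. Define $\widehat\psi_i^d$ by substituting $\widehat Q$ for $Q$ and $L^I_{i,\widehat\beta}W_{ij}^d(\widehat\beta,\cdot)$ for $W_{ij}^d$. Let $\overline\psi$ and $\widehat\Sigma$ be the sample mean and covariance of the vectors $(\widehat\psi_i^d)_d$. Let $\widehat\gamma_{\rm aug}$ minimize $\{\overline\psi-g(\gamma)\}^\top\widehat\Sigma^{-1}\{\overline\psi-g(\gamma)\}$ over $\Gamma$. We need only that, for some $Q$ and all $j$ and $d$,
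\begin{equation}\label{eq:learn}
\norm{\widehat Q_{ij}^d-Q_{ij}^d}_2=o_p(1),\qquad \norm{\widehat Q_{ij}^d}_q=O_p(1),\qquad\norm{Q_{ij}^d}_q=O(1).
\end{equation}
Here the norms are conditional on the training half, and $Q$ does not depend on that half.

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{a:ign}--\ref{a:out} hold with $\gamma_0$ fixed and $\sqrt N\rho_T\to0$.
\begin{enumerate}
\item If \eqref{eq:learn} holds and $\Sigma(Q)$ has an invertible limit $\Sigma$, then $\widehat\Sigma\overset{p}{\to}\Sigma$ and
\[
\sqrt N(\widehat\gamma_{\rm aug}-\gamma_0)\overset{d}{\to}\mathcal N\big(0,(\dot g^\top\Sigma^{-1}\dot g)^{-1}\big).
\]
\item $\Sigma(Q^*)\preceq\Sigma(Q)$ for all square-integrable $Q$. If $\Sigma(Q^*)$ is invertible, then $\{\dot g^\top\Sigma(Q^*)^{-1}\dot g\}^{-1}\preceq\cV$ for every $h$.
\item Suppose that $(\alpha_i,Z_{i,T+1},Z_{iT},\dots,Z_{i1})$ is the initial part of an infinite sequence whose law does not depend on $(N,T)$. Then the partitioning estimator in Appendix~\ref{p:eff} satisfies \eqref{eq:learn} with $Q=Q^*$.
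\end{enumerate}
\end{theorem}

Part (i) permits a wrong outcome model and requires no rate of convergence. Part (iii) covers the case in which a longer panel reaches further back into a given process, and it requires neither smoothness nor a Markov property. The gain is typically strict. With $K=1$, the asymptotic variance for $\tau_1$ falls by $\E[(\pi_{iT}^{-1}-1)(Q_{i1}^{*1}-\tau_1)^2]$, where $\pi_{iT}$ is the true propensity score. This is positive whenever the fixed effect or the history predicts the mean of $Y_i(1)$.

\subsection{Longer Windows and Extreme Weights}\label{s:grow}

The estimating function in Step 3 differs from the oracle's only through the vectors
\[
\Delta_d=\frac1N\sum_{i=1}^N\one\{\underline D_i=d\}\,(\widehat W_i-W_i)\,(Y_i,1)^\top .
\]
These remain negligible when the window and the range of the fixed effects grow.

\begin{theorem}\label{thm:grow}
Let $K$ and $A\ge1$ depend on $T$. Suppose Assumptions~\ref{a:ign}, \ref{a:treat} and~\ref{a:out}(i) hold, with $|\alpha_i|\le A$ weakened to $N\,\hP(|\alpha_i|>A)\to0$. Suppose $N\rho_T^2\le T^{-\epsilon}$ for some $\epsilon>0$. There is $c>0$ such that $\sum_d\norm{\Delta_d}=o_p(N^{-1/2})$ if $KA\le c\log T$ in the logit model, or if $KA^2\le c\log T$ in the probit model.
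\end{theorem}

Suppose $N$ grows like a power of $T$. With bounded effects, the theorem allows windows of order $\log N$. This order cannot be improved for an individual mean $\tau_d$ without functional-form restrictions, because a path whose length is a large multiple of $\log N$ is followed by no unit, with probability tending to one.

With $K$ fixed and a logit link, the theorem covers sub-Gaussian $\alpha_i$, for which propensity scores can be arbitrarily close to zero and one. In that case $W_i\le Ce^{K|\alpha_i|}$ has all moments. Under Assumption~\ref{a:out}(ii), the second step of Appendix~\ref{p:main} then gives $\widehat\gamma$ the oracle normal limit.

\section{Conclusion}\label{s:end}

The number of periods needed to adjust for a fixed unmeasured confounder depends on how long the data remember early treatments. We have found the exact requirement under polynomial mixing and constructed weights that meet it. Once it is met, consistent outcome regressions make the estimator as precise, to first order, as if the confounder had been recorded. It would be useful to know the sharp rate for heavy-tailed fixed effects, and how to choose the blocks in panels of modest length.

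\appendix

\section{Proofs}

The proofs use the notation and lemmas of Appendix~\ref{app:lem}. Write
\[
\eta=(Nm')^{-1/2}+\rho_T=o(N^{-1/2})+\rho_T .
\]

\subsection{Repeated Experiments with Carryover}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Drop $i$. Let $S=\sum_tD_t$ and $w=TD_T/S$, with $w=0$ if $D_T=0$. Exchangeability gives $\E[w\mid S]=\one\{S\ge1\}$ and $\E[wD_{T-1}\mid S]=(S-1)_+/(T-1)$. Hence
\[
\E[w(Y-\tfrac12)]=\frac{T/2-1}{T-1}-\frac12+O(2^{-T})=-\frac1{2(T-1)}+O(2^{-T}).
\]
Since $w\le T$, Hoeffding's inequality gives $\norm{w-2D_T}_4\to0$. So $w(Y-\frac12)$ has a bounded fourth moment and variance tending to $1/2$, and the sample mean of $w$ tends to one in probability. Lyapunov's theorem completes the proof.
\end{proof}

\subsection{Oracle Expansion}\label{p:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The weights.} The function $W_i(\beta,\cdot)$ is bounded by $\Lambda^K$ on $\cE_{\omega^2}$, and it is $KC_V\Lambda^K$-Lipschitz in $\beta$ there. By Lemma~\ref{lem:op}(i),
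\begin{equation}\label{eq:lip}
|\widehat W_i-L^I_{i,\beta_0}W_i(\beta_0,\cdot)|\le CK\Lambda^K\norm{\widehat\beta-\beta_0}.
\end{equation}
Lemma~\ref{lem:beta} bounds the right side, and $\E|Y_i|\le2^KC_Y$. Next apply Lemma~\ref{lem:late} with $\varphi_i=\Lambda^{-K}W_i(\beta_0,\cdot)$, and with $\Psi_i$ equal to $\one\{\underline D_i=d\}Y_i(d)$ or $\one\{\underline D_i=d\}$. Summing over $d$ yields
\begin{equation}\label{eq:key}
\sum_d\norm{\Delta_d}=O_p\big(CK(2\Lambda)^K\eta\big).
\end{equation}
Here $K$ and $\Lambda$ are fixed, so this is $O_p(\eta)$.

\emph{The estimating equation.} Let $M(\gamma)=N^{-1}\sum_i\widehat U_i(\gamma)$. The variables $W_i$ and $W_iY_i$ have bounded moments of an order above two. By \eqref{eq:key} and Chebyshev's inequality,
\[
M(\gamma)=\sum_dh(d)\{g(d;\gamma_0)-g(d;\gamma)\}+o_p(1)
\]
uniformly on $\Gamma$, and likewise for the derivatives in $\gamma$. Arguing along subsequences on which $\gamma_0$ converges, Assumption~\ref{a:out}(ii) gives $\widehat\gamma-\gamma_0\overset{p}{\to}0$. With probability tending to one, $\widehat\gamma$ is interior and the Jacobian of $M$ there is invertible, so the first-order condition forces $M(\widehat\gamma)=0$. The mean value theorem, applied to each row, gives $\widehat\gamma-\gamma_0=-\{G+o_p(1)\}^{-1}M(\gamma_0)$. By \eqref{eq:key}, $M(\gamma_0)=N^{-1}\sum_iU_i+O_p(\eta)$. This proves the expansion, and Lyapunov's theorem gives the normal limit.

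\emph{The variance.} The $\widehat W_i$ are uniformly bounded. By \eqref{eq:lip} and Lemma~\ref{lem:op}(ii), $|\widehat W_i-W_i|\le C(\zeta_i+\norm{\widehat\beta-\beta_0})$. H\"older's inequality then gives $N^{-1}\sum_i\norm{\widehat U_i(\widehat\gamma)-U_i}^2\overset{p}{\to}0$. Since $q>2$, the law of large numbers applies to $U_iU_i^\top$. We have already shown that $\widehat G-G\overset{p}{\to}0$.
\end{proof}

\subsection{Lower Bound}\label{p:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two types of unit and alter the outcomes of a small group whose histories carry no information about their type.

\emph{Treatments.} Choose $\alpha_*\in(-A,A)$ with $F(\alpha_*)$ irrational. Let $\alpha_i$ equal $\alpha_\pm=\alpha_*\pm\delta_T$ with probability $1/2$ each, where $\delta_T=c_1\{\log(e/\bar a_T)/T\}^{1/2}\to0$ and $c_1$ is chosen below. Put $\bar\pi=\{F(\alpha_*+1)+F(\alpha_*-1)\}/2$. For $\alpha$ near $\alpha_*$, define the smooth function $p(\alpha)$ by
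\[
p(\alpha)F(\alpha+1)+\{1-p(\alpha)\}F(\alpha-1)=\bar\pi ,
\]
so that $p(\alpha_*)=1/2$. Given $\alpha_i$, the periods are independent. Before the window, $X_{it}=V_{it}$ equals $1$ with probability $p(\alpha_i)$ and $-1$ otherwise. In the window it equals $0$. In every period, treatment has probability $F(V_{it}+\alpha_i)$. Then $\E[\Omega_i]\to1$, so Assumption~\ref{a:treat}(i)--(ii) holds.

Let $x$ and $v$ denote the treatment and covariate paths before the window. Under both types, $x$ has the same i.i.d.\ Bernoulli$(\bar\pi)$ law $P(x)$. Given $x$, the coordinates of $v$ are independent. Their probabilities are bounded away from zero and one, and they differ between types by $O(\delta_T)$. For small $c_1$ and every $x$, the conditional laws $P_\pm(\cdot\mid x)$ therefore have Kullback--Leibler divergence $\mathrm{KL}\le CT\delta_T^2\le\log(e/\bar a_T)$. The inequality $\sum\min(P_+,P_-)\ge\frac12e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{Tsy09} shows that their overlap is at least $\bar a_T/(2e)$. So there are measures $\nu(\cdot\mid x)$ with
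\[
\nu(v\mid x)\le\min\{P_+(v\mid x),P_-(v\mid x)\},\qquad\sum_v\nu(v\mid x)=\theta:=\bar a_T/6 .
\]

A window path $d$ with $k$ treated periods has probability $p_d^\pm=F(\alpha_\pm)^k\{1-F(\alpha_\pm)\}^{K-k}$. The derivative of $\pi^k(1-\pi)^{K-k}$ can vanish in $(0,1)$ only at the rational point $k/K$. Hence $|1/p_d^+-1/p_d^-|\ge c\delta_T$ for all $d$.

\emph{Outcomes.} Mark a unit of type $\pm$ with probability $\nu(v\mid x)/P_\pm(v\mid x)$. Put $y=\theta^{-1/q}$ and
\[
e_d=\frac{2\{g(d;\gamma)-g(d;\gamma_*)\}}{\theta y\,(1/p_d^+-1/p_d^-)} .
\]
Since $\theta y\delta_T\asymp\rho_T$, we have $|e_d|\le\min(p_d^+,p_d^-)$ when $\norm{\gamma-\gamma_*}\le c\rho_T$ and $c$ is small. For an unmarked unit, let $Y_i(d)=g(d;\gamma_*)+\sigma_d$, with independent fair signs $\sigma_d$. For a marked unit of type $\pm$, let $Y_i(d)=g(d;\gamma_*)+y\sigma_d'$, where the sign $\sigma'_d$ has mean $\pm e_d/p_d^\pm$. Generate marks and signs from uniform variables independent of everything else. This defines the potential outcome for every full path $(x,d)$ as a function of $\alpha_i$, the exogenous covariates and these uniforms, so Assumption~\ref{a:ign} holds.

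Given the type and all treatments, a unit is marked with probability $\theta$. Thus
\[
\E[Y_i(d)]=g(d;\gamma_*)+\tfrac12\theta ye_d\,(1/p_d^+-1/p_d^-)=g(d;\gamma).
\]
Also, the $q$th absolute moment of $Y_i(d)-g(d;\gamma_*)$ given $(\alpha_i,\overline D_{iT},X_{iT})$ is at most $1+\theta y^q=2$. If $q=\infty$, this variable is bounded by one. So Assumption~\ref{a:out} holds.

If the outcomes were replaced by $g(d;\gamma_*)+\sigma_d$ for all units, then $Z_{i1},\dots,Z_{i,T+1}$ would be independent given $\alpha_i$. The replacement changes them only on an event of conditional probability $\theta$. Hence $a_i(m)\le2\theta\le\bar a_T$ for all $m\ge1$.

\emph{Observed data.} Unmarked units do not involve $\gamma$. The probability that a unit has paths $(x,v,d)$, is marked, and has $\sigma_d'=\sigma$ is
\[
\sum_\pm\frac12P(x)\,\nu(v\mid x)\,p_d^\pm\,\frac{1\pm\sigma e_d/p_d^\pm}2=\frac14P(x)\,\nu(v\mid x)\,(p_d^++p_d^-).
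\]
This does not involve $\gamma$ either, which proves (i).

For (ii), part (i) gives two observationally identical laws whose values of $\gamma_{0j}$ differ by $c\rho_T$. For a second pair, mark no one and give $\sigma_d$ the mean $g(d;\gamma)-g(d;\gamma_*)$. Take $\gamma=\gamma_*$, and then shift its $j$th coordinate by $cN^{-1/2}$. The divergence between the two samples is at most $Cc^2$, so for small $c$ Pinsker's inequality bounds their total variation distance by $1/2$. In either pair, every estimator errs by at least half the separation with probability at least $1/4$ under one of the two laws. Use the pair with the larger separation.

For (iii), choose a subsequence on which $c\sqrt N\rho_T\ge c'>0$. Apply (i) with $\gamma_*$ and $\gamma_*+c'N^{-1/2}(1,0,\dots,0)^\top$. The two distributions of $\sqrt N(\widetilde\gamma-\gamma_0)$ differ by a fixed nonzero translation, so they cannot both have centered normal limits.
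\end{proof}

\subsection{Efficient Estimation}\label{p:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Drop $i$ and put $W_0^d=1$. Summation by parts gives
\begin{equation}\label{eq:parts}
\psi^d(Q)=W_K^dY+\sum_{j=1}^K(W_{j-1}^d-W_j^d)Q_j^d,\qquad \E[W_{j-1}^d-W_j^d\mid\cH_{t_j}]=0 .
\end{equation}
So $\E[\psi^d(Q)]=\tau_d$ for every $Q$.

(i) We pass from $\overline\psi$ to the sample mean of $\psi(Q)$ in three steps. First replace $\widehat\beta$ by $\beta_0$. As in \eqref{eq:lip}, this costs $O_p(\eta)$, because the sample means of $|Y|$ and $|\widehat Q_j^d|$ are $O_p(1)$. Next treat each half conditionally on the other, and replace $L^I_{\beta_0}W_j^d(\beta_0,\cdot)$ by $W_j^d$. By Lemma~\ref{lem:late} with $\Psi=\widehat Q_{j+1}^d-\widehat Q_j^d$, this also costs $O_p(\eta)$. Finally, by \eqref{eq:parts} and \eqref{eq:learn}, $\psi(\widehat Q)-\psi(Q)$ has conditional mean zero and conditional $L^2$ norm $o_p(1)$. Its sample mean is thus $o_p(N^{-1/2})$.

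Since $\eta=o(N^{-1/2})$, Lyapunov's theorem gives $\sqrt N\{\overline\psi-g(\gamma_0)\}\overset{d}{\to}\mathcal N(0,\Sigma)$. Each of the three changes is also $o_p(1)$ in sample mean square, the second by Lemma~\ref{lem:op}(ii) and H\"older's inequality. Hence $\widehat\Sigma\overset{p}{\to}\Sigma$. By Assumption~\ref{a:out}(ii), $g(\gamma)=g(\gamma_0)$ only at $\gamma_0$, and $\dot g$ has full column rank. So $\widehat\gamma_{\rm aug}$ is consistent, and its first-order condition gives
\[
\widehat\gamma_{\rm aug}-\gamma_0=\{(\dot g^\top\Sigma^{-1}\dot g)^{-1}\dot g^\top\Sigma^{-1}+o_p(1)\}\{\overline\psi-g(\gamma_0)\}.
\]

(ii) Iterated expectations give $Q_j^{*d}=\E[Q_{j+1}^{*d}\mid\cH_{t_j},D_{t_j}=d_j]$. So $W_j^d(Q_{j+1}^{*d}-Q_j^{*d})$ has mean zero given $(\cH_{t_j},D_{t_j})$, and for $j<K$ it is $\cH_{t_{j+1}}$-measurable. For any path $d'$, \eqref{eq:parts} writes $\psi^{d'}(Q)-\psi^{d'}(Q^*)$ as a sum whose $s$th term is $(\cH_{t_s},D_{t_s})$-measurable and has mean zero given $\cH_{t_s}$. These terms are uncorrelated with $Q_1^{*d}$ and with every term of the first kind. Therefore
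\[
\Sigma(Q)=\Sigma(Q^*)+\Var[\psi(Q)-\psi(Q^*)].
\]
Now take $Q_j^d=\tau_d$ for $j\le K$, and view $h$ as a $J\times2^K$ matrix. Then $U=h\{\psi(Q)-g(\gamma_0)\}$ and $G=-h\dot g$. The matrix $R=(h\dot g)^{-1}h$ satisfies $R\dot g=\mathrm{Id}$, so the Gauss--Markov inequality gives
\[
\cV=R\Sigma(Q)R^\top\succeq R\Sigma(Q^*)R^\top\succeq\{\dot g^\top\Sigma(Q^*)^{-1}\dot g\}^{-1}.
\]

(iii) Fix $j$ and $d$, and index time backward from the end. Then $\Xi=Y\prod_{s\ge j}w_s^d$ is a fixed variable in $L^q$. Let $\mathcal G$ be the completed $\sigma$-field generated by the infinite observed history before $D_{t_j}$. The pilot $\check\alpha(\beta_0)$ from the run $I$ is $\mathcal G$-measurable, and it converges to the fixed effect by Lemma~\ref{lem:op}(ii). So the fixed effect is $\mathcal G$-measurable, and martingale convergence gives $Q_j^{*d}\to\E[\Xi\mid\mathcal G]$ in $L^2$.

Let $\mathcal P_k$ be the finite partition that sorts each coordinate of the latest $k$ periods of this history into the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and two tails. These partitions are nested and generate $\mathcal G$, so $\E[\Xi\mid\mathcal P_k]\to\E[\Xi\mid\mathcal G]$ in $L^2$. Take the largest $k\le T/8$ with $|\mathcal P_k|\le\sqrt N$. Let $\mathcal A\Xi$ be the function that equals, on each cell, the average of $\Xi$ over the training units in that cell, or zero if there are none. The estimator is $\widehat Q_j^d=\mathcal A\widehat\Xi$. Here $\widehat\Xi$ is $\Xi$ with the weights evaluated at $(\widetilde\beta,\check\alpha(\widetilde\beta))$, and $\widetilde\beta$ is computed on the training half.

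The rest follows \citet{Stone77}. Conditioning on cell memberships and using Jensen's inequality gives $\E\norm{\mathcal A\Xi'}_p^p\le\E|\Xi'|^p$ for any unit-level variable $\Xi'$ and $1\le p<\infty$. Averaging also preserves almost sure bounds. For bounded $\Xi'$, with $n_E$ the number of training units in cell $E$,
\[
\E\norm{\mathcal A\Xi'-\E[\Xi'\mid\mathcal P_k]}_2^2\le C\sum_{E\in\mathcal P_k}\hP(E)\,\E\Big[\frac1{n_E+1}\Big]\le \frac{C|\mathcal P_k|}N\to0 .
\]
By the preceding inequality with $p=2$, truncation extends this convergence to $\Xi$. Finally, $|\widehat\Xi|\le C|Y|$ and $|\widehat\Xi-\Xi|\le C|Y|(\norm{\widetilde\beta-\beta_0}+\zeta)$, where $\norm{Y\zeta}_2\to0$ and $\widetilde\beta$ is consistent by Lemma~\ref{lem:beta}. Since $\mathcal A$ is linear and positive, $\norm{\mathcal A\widehat\Xi}_q=O_p(1)$ and $\norm{\mathcal A\widehat\Xi-\mathcal A\Xi}_2=o_p(1)$. This proves \eqref{eq:learn}.
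\end{proof}

\subsection{Longer Windows and Extreme Weights}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Condition on the event $\max_i|\alpha_i|\le A$, whose probability tends to one. The units remain i.i.d., with the same law given $\alpha_i$. For large $T$, Assumptions~\ref{a:ign}, \ref{a:treat} and~\ref{a:out}(i) then hold with $c_V/2$, $\min(1,2\bar a_T)$ and $2C_Y$. This at most doubles $\rho_T$.

For both links, real $x$ and $|y|\le1$,
\[
|F(x+\mathrm iy)-F(x)|\le C|y|F'(x),\qquad F'(x)\le C(1+|x|)\min\{F(x),1-F(x)\}.
\]
So for $|x|=O(A)$ and $|y|\le c_2/A$, with $c_2$ small, the moduli of $F$ and $1-F$ at $x+\mathrm iy$ are within a factor of two of their values at $x$. Take $\omega-1$ to be a small multiple of $A^{-2}$, so that $\cE_{\omega^2}$ lies in the middle half of this strip. Cauchy's estimates bound the derivatives there, and $\cE_\omega$ contains the discs of radius $A(\omega-1)^2/(2\omega)$ centered in $[-A,A]$. We can thus take $\log\Lambda=O(A)$ for the logit and $\log\Lambda=O(A^2)$ for the probit.

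For small $c$, it follows that $\Lambda\le T^{c_0}$, so the lemmas apply and \eqref{eq:key} holds. Reducing $c$ further makes the factor $CK(2\Lambda)^K$ in \eqref{eq:key} of order at most $T^{\min(\epsilon,1)/4}$. Since $\sqrt N\eta\le(m')^{-1/2}+T^{-\epsilon/2}$, the result follows.
\end{proof}

\section{Supporting Lemmas}\label{app:lem}

\subsection{Lemmas}

Assumptions~\ref{a:ign} and~\ref{a:treat} hold throughout, and $T$ is large. For $\omega>1$, let $\cE_\omega$ be the closed region of the complex plane bounded by the ellipse with foci $\pm A$ whose semiaxes sum to $A\omega$. Choose $\omega>1$ and $\Lambda\ge2$ such that, for all real $|v|\le C_V\max_\Theta\norm\beta$:
\begin{itemize}
\item the functions $F(v+\cdot)$, $1/F(v+\cdot)$ and $1/\{1-F(v+\cdot)\}$ are analytic on $\cE_{\omega^2}$, and they and their first three derivatives are bounded there by $\Lambda$;
\item $F'(v+\alpha)\ge1/\Lambda$ for $\alpha\in[-A,A]$;
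\item $A\le\Lambda$, $\omega-1\ge1/\Lambda$, and $\cE_\omega$ contains every disc of radius $1/\Lambda$ centered in $[-A,A]$.
\end{itemize}
Such a choice exists by compactness. The functions $\varphi$ below are analytic on $\cE_\omega$ and real on $[-A,A]$, and $\norm\varphi=\sup_{\cE_\omega}|\varphi|$.

In this appendix, $C$ and $1/c$ denote numbers of the form $C_0\Lambda^{C_0}$, where $C_0$ depends only on $C_V$, $c_V$, $\Theta$ and $q$. For Theorems~\ref{thm:main} and~\ref{thm:eff} they are ordinary constants. For Theorem~\ref{thm:grow} we allow $\Lambda\le T^{c_0}$. Only finitely many such numbers occur, so we can fix $c_0>0$ to make each of them $O(T^{1/100})$. The run length $m$ is $\lfloor T/2\rfloor$ or $m'$. Hence, for large $T$,
\begin{equation}\label{eq:small}
Cr\le1/4,\qquad r\le T^{-1/8},\qquad CB\exp(-cm^{1/6})\le\rho_T .
\end{equation}

\begin{lemma}\label{lem:op}
For the operator in \eqref{eq:rec}, write $L_\beta\varphi=\varphi(\check\alpha)+\bar\xi_1\varphi'(\check\alpha)+R_\beta\varphi$.
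\begin{enumerate}
\item $L_\beta$ is linear, $|L_\beta\varphi|\le C\norm\varphi$, and $\check\alpha$ and $\bar\xi_1$ are $C$-Lipschitz in $\beta$. If $\norm{\varphi_\beta}\le1$ and $\norm{\varphi_\beta-\varphi_{\beta'}}\le\norm{\beta-\beta'}$ on $\Theta$, then $R_\beta\varphi_\beta$ is $Cr$-Lipschitz and $L_\beta\varphi_\beta$ is $C$-Lipschitz in $\beta$.
\item There is a variable $\zeta_i$, with $\norm{\zeta_i}_p\le C\sqrt{p/m}$ for all $p\ge1$, such that $|\check\alpha(\beta_0)-\alpha_i|\le\zeta_i$ and $|L_{\beta_0}\varphi-\varphi(\alpha_i)|\le\zeta_i\norm\varphi$ for all $\varphi$.
\item Let $t_*$ be the first period of the run. If $\varphi$ is $\cH_{it_*}$-measurable and $\norm\varphi\le1$, then $|\E[L_{\beta_0}\varphi-\varphi(\alpha_i)\mid\cH_{it_*}]|\le\rho_T$.
\end{enumerate}
\end{lemma}

The next lemma is the only place where mixing is used. It rests on Davydov's inequality \citep[Proposition 2.5]{FY03}: if the $\sigma$-fields of $\chi$ and $\Psi$ have strong mixing coefficient $a$ and $1/p+1/q<1$, then $|\Cov(\chi,\Psi)|\le8a^{1-1/p-1/q}\norm\chi_p\norm\Psi_q$.

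\begin{lemma}\label{lem:cov}
Let $\chi$ be a function of $\alpha_i$ and $(Z_{is})_{s\le t}$, with $\norm\chi_p\le\sqrt{p/T}$ for all $p\ge2$. Let $\Psi$ be a function of $\alpha_i$ and $(Z_{is})_{s\ge t+\ell}$. Then $\E|\Cov(\chi,\Psi\mid\alpha_i)|\le20\norm\Psi_q\,\rho_T$.
\end{lemma}

\begin{lemma}\label{lem:late}
Let $I=\{1,\dots,\lfloor T/2\rfloor\}$. Let $(\Psi_i,\varphi_i)$ be the same measurable function of $(Z_{is})_{s>3T/4}$ for each unit, with $\varphi_i$ analytic and bounded by one on $\cE_{\omega^2}$. Then
\[
\E\bigg|\frac1N\sum_{i=1}^N\Psi_i\{L^I_{i,\beta_0}\varphi_i-\varphi_i(\alpha_i)\}\bigg|\le C\norm{\Psi_i}_q\{(NT)^{-1/2}+\rho_T\}.
\]
\end{lemma}

\begin{lemma}\label{lem:beta}
$\widetilde\beta-\beta_0=O_p(CT^{-1/4})$ and $\widehat\beta-\beta_0=O_p(C\eta)$.
\end{lemma}

\subsection{Proof of Lemmas}

When discussing one unit, we drop $i$ and write $\alpha_0$ for its fixed effect. The residuals $\varepsilon_t=D_t-F(V_t^\top\beta_0+\alpha_0)$ satisfy $\E[\varepsilon_t\mid\cH_t]=0$. By the Azuma--Hoeffding inequality, a sum of $n$ terms $k_t\varepsilon_t$, with $k_t$ being $\cH_t$-measurable and $|k_t|\le1$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2n)}$. Its $L^p$ norm is therefore $O(\sqrt{pn})$. Both bounds also hold conditionally on the history at the first term.

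\begin{proof}[Proof of Lemma~\ref{lem:op}]
(i) Linearity is clear from \eqref{eq:rec}. The function $\alpha\mapsto\sum_{I_0}\{D_t-F(V_t^\top\beta+\alpha)\}$ is strictly decreasing, and $\check\alpha$ is the projection on $[-A,A]$ of its root, which may be infinite. Changing $\beta$ to $\beta'$ moves each index, and hence $\check\alpha$, by at most $C_V\norm{\beta-\beta'}$. So every $x_t$ and $\bar\xi_b$ is $C$-Lipschitz.

For a power series $u(z)=\sum_jk_jz^j$, let $|u|_r=\sum_j|k_j|r^j$ and $(Su)(z)=\{u(z)-u(0)\}/z$. This norm is submultiplicative, and $|Su|_r\le|u|_r/r$. The function $\kappa_b$ vanishes to second order at zero. Cauchy's estimates on a disc of radius $1/(2\Lambda)$ thus give
\[
|P_b|_r\le Cr^2,\qquad|Su_0|_r\le C\norm\varphi .
\]
They also show that $P_b$ is $C$-Lipschitz in $\beta$ for this norm, and that $Su_0$ is too when $\varphi=\varphi_\beta$. Since $u_b=P_b\,Su_{b-1}$, induction yields
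\begin{equation}\label{eq:contract}
|u_b|_r\le Cr^2(Cr)^{b-1}\norm\varphi,\qquad|Su_{b-1}|_r\le C\norm\varphi\qquad(b\ge1).
\end{equation}
As $u_1(0)=\bar\xi_1\varphi'(\check\alpha)$, we have $R_\beta\varphi=\sum_{b\ge2}u_b(0)$. Therefore
\begin{equation}\label{eq:rem}
|R_\beta\varphi|\le Cr^3\norm\varphi=Cm^{-1/2}\norm\varphi ,
\end{equation}
which also bounds $L_\beta$. To compare $u_b$ at $\beta$ and $\beta'$, change the factors $Su_0,P_1,\dots,P_b$ one at a time. Each change contributes at most $C(Cr)^{b-1}\norm{\beta-\beta'}$. The Lipschitz constant of $R_\beta\varphi_\beta$ is thus at most $C\sum_{b\ge2}(b+1)(Cr)^{b-1}$, which is at most $Cr$ after enlarging $C$. The other two terms of $L_\beta\varphi_\beta$ are $C$-Lipschitz.

(ii) Let $\beta=\beta_0$ and $\delta=\alpha_0-\check\alpha$. The pilot criterion is no larger at $\check\alpha$ than at $\alpha_0$, and $F'\ge1/\Lambda$. Hence $|\delta|\le2\Lambda|I_0|^{-1}|\sum_{I_0}\varepsilon_t|$. Put $\chi_b=|I_b|^{-1}\sum_{I_b}\varepsilon_t/F'(x_t)$. Its coefficients are $\cH_t$-measurable because $I_0$ comes first. We have $|\bar\xi_1|\le|\chi_1|+C|\delta|$. By \eqref{eq:rem} we may take $\zeta=C(|\delta|+|\chi_1|+m^{-1/2})$, and the moment bound follows from the Azuma--Hoeffding inequality.

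(iii) All probabilities here are conditional on $\cH_{t_*}$. The event $E=\{|\delta|\le r^2/2\}$ is determined before $I_1$, and $\hP(E^c)\le2\exp(-cm^{1/3})$. By (i), $E^c$ contributes at most $C\hP(E^c)$ to the bias. The definitions give
\[
\xi_b=\delta+\chi_b+\kappa_b(\delta),\qquad\text{and so}\qquad P_b(\delta)-\delta=\chi_b+(\bar\xi_b-\xi_b).
\]
On $E$, the recursion gives $u_{b-1}(0)+u_b(\delta)-u_{b-1}(\delta)=\{P_b(\delta)-\delta\}(Su_{b-1})(\delta)$. Summing over $b$, we obtain
\[
L_{\beta_0}\varphi-\varphi(\alpha_0)=\sum_{b=1}^B\chi_b\,(Su_{b-1})(\delta)+\sum_{b=1}^B(\bar\xi_b-\xi_b)(Su_{b-1})(\delta)+\{u_B(0)-u_B(\delta)\}.
\]
The factor $\one_E(Su_{b-1})(\delta)$ is bounded by \eqref{eq:contract}, and it is determined before $I_b$. So the first sum, multiplied by $\one_E$, has mean zero.

For the second sum, note that $|\kappa_b(\delta)|\le Cr^4\le r^2/4$ on $E$. Clipping then requires $|\chi_b|>r^2/4$, which has probability at most $2\exp(-cr^4m/B)\le2\exp(-cm^{1/6})$. Since $|\xi_b|\le\Lambda$, this sum contributes at most $CB\exp(-cm^{1/6})$. The last term is at most $|u_B|_r\le C2^{-B}$. Now apply \eqref{eq:small}.
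\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Take $p=2\log(e/\bar a_T)\ge2$, so that $1/p+1/q<1$ and $\bar a_T^{-1/p}\le e^{1/2}$. Apply Davydov's inequality given $\alpha_i$, and then H\"older's inequality over $\alpha_i$. The result is at most $8\bar a_T^{1-1/p-1/q}\sqrt{p/T}\,\norm\Psi_q\le8\sqrt{2e}\,\norm\Psi_q\,\rho_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
By Lemma~\ref{lem:op}(ii) and H\"older's inequality, each summand has $L^2$ norm at most $C\norm\Psi_qT^{-1/2}$. The summands are i.i.d., so it remains to bound their mean.

Let $\mathsf T_j$ be the $j$th Chebyshev polynomial, rescaled to $[-A,A]$. It satisfies $\norm{\mathsf T_j}\le\omega^j$. A function that is analytic and bounded by one on $\cE_{\omega^2}$ has an expansion $\varphi=\sum_jk_j\mathsf T_j$ with $|k_j|\le2\omega^{-2j}$ \citep[Theorem 8.1]{Tref13}. Since $L_{\beta_0}$ is linear and bounded,
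\[
L_{\beta_0}\varphi-\varphi(\alpha_0)=\sum_jk_j\lambda_j,\qquad\lambda_j=L_{\beta_0}\mathsf T_j-\mathsf T_j(\alpha_0).
\]
Here $\Psi k_j$ depends only on periods after $3T/4$, while $\lambda_j$ depends only on $\alpha_0$ and periods up to $T/2$. Lemma~\ref{lem:op} gives $\norm{\lambda_j}_p\le C\omega^j\sqrt{p/T}$ and $|\E[\lambda_j\mid\alpha_0]|\le\omega^j\rho_T$. By Lemma~\ref{lem:cov},
\[
|\E[\Psi k_j\lambda_j]|\le\E|\Cov(\lambda_j,\Psi k_j\mid\alpha_0)|+\omega^j\rho_T\norm{\Psi k_j}_1\le C\omega^{-j}\norm\Psi_q\,\rho_T .
\]
Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
\emph{The initial slope.} Let $z_{it}$ be the fitted index in Step 1 minus the true index. The criterion at the fit is at least its value at the truth, so a second-order expansion gives $\sum_{i,t}z_{it}^2\le2\Lambda\sum_{i,t}\varepsilon_{it}z_{it}$. Put $\overline\Omega=N^{-1}\sum_i\Omega_i$. Since the parameters are bounded,
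\[
(\widetilde\beta-\beta_0)^\top\overline\Omega(\widetilde\beta-\beta_0)\le\frac1{NT}\sum_{i,t}z_{it}^2\le\frac CN\sum_i\Big\|\frac1T\sum_t\varepsilon_{it}(V_{it}^\top,1)\Big\|=O_p(CT^{-1/2}).
\]
With probability tending to one, $\overline\Omega\succeq(c_V/2)\mathrm{Id}$. This proves the first claim.

\emph{The moment at the truth.} Write $f_u=F'(V_u^\top\beta_0+\alpha_0)$. Then
\[
s(\beta_0,\alpha_0)=\frac1T\sum_u\bigg\{f_u\cdot\frac1T\sum_{t:(t,u)\in\mathcal S}V_t\varepsilon_t-f_uV_u\cdot\frac1T\sum_{t:(t,u)\in\mathcal S}\varepsilon_t\bigg\}.
\]
Split each inner sum into the parts $t\le u-\ell$ and $t\ge u+\ell$. After division by $T$, each part has mean zero given $\alpha_0$ and $L^p$ norm at most $C\sqrt{p/T}$. Hence $\norm{s(\beta_0,\alpha_0)}_2\le CT^{-1/2}$. The later parts contribute nothing to the mean of $s$, because $f_u$ and $V_u$ are $\cH_t$-measurable there. The earlier parts contribute at most $C\rho_T$, by Lemma~\ref{lem:cov}.

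The function $s(\beta_0,\cdot)$ is bounded by $C$ on $\cE_\omega$ and is determined before $I'$. By Lemma~\ref{lem:op}(ii)--(iii), $L^{I'}_{\beta_0}s(\beta_0,\cdot)$ has $L^2$ norm at most $C(m')^{-1/2}$ and mean of norm at most $C\rho_T$. Thus $\widehat s(\beta_0)=O_p(C\eta)$.

\emph{Linearization.} The set $\mathcal S$ is symmetric. So $\sum_{\mathcal S}f_tf_u(V_t-V_u)=0$, and
\[
H:=\frac1{T^2}\sum_{\mathcal S}f_tf_u(V_t-V_u)V_t^\top=\frac1{2T^2}\sum_{\mathcal S}f_tf_u(V_t-V_u)(V_t-V_u)^\top .
\]
At $(\beta_0,\alpha_0)$, the quantities $\partial_\alpha s$ and $\partial_\beta s+H$ therefore contain only the terms in which $f_u$ is differentiated. These terms retain the factor $\varepsilon_t$, and as above they have $L^2$ norm at most $CT^{-1/2}$. Let
\[
\varsigma=\norm{\partial_\alpha s(\beta_0,\alpha_0)}+\norm{\partial_\beta s(\beta_0,\alpha_0)+H}+\zeta+T^{-1/8},
\]
with $\zeta$ taken from the run $I'$. Then $\E[\varsigma]\le CT^{-1/8}$.

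Take $\beta\in\Theta$ with $\norm{\beta-\beta_0}\le2T^{-1/8}$, and use the decomposition in Lemma~\ref{lem:op}. The points $(\beta,\check\alpha(\beta))$ and $(\beta_0,\check\alpha(\beta_0))$ lie within $C\varsigma$ of $(\beta_0,\alpha_0)$, and within $C\norm{\beta-\beta_0}$ of each other. The second derivatives of $s$ are bounded by $C$. So between $\beta_0$ and $\beta$:
\begin{itemize}
\item the term $s(\beta,\check\alpha)$ changes by $-H(\beta-\beta_0)$, up to an error $C\varsigma\norm{\beta-\beta_0}$;
\item the term $\bar\xi_1\partial_\alpha s(\beta,\check\alpha)$ changes by at most $C(\varsigma+r^2)\norm{\beta-\beta_0}$;
\item the remainder changes by at most $Cr\norm{\beta-\beta_0}$.
\end{itemize}
Averaging over units, with $\overline H=N^{-1}\sum_iH_i$, we get uniformly over these $\beta$
\begin{equation}\label{eq:lin}
\norm{\widehat s(\beta)-\widehat s(\beta_0)+\overline H(\beta-\beta_0)}\le O_p(CT^{-1/8})\norm{\beta-\beta_0}.
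\end{equation}

\emph{Invertibility.} Fix a unit vector $v$, and put $y_t=v^\top V_t$ and $n=T-m'$. For any $t,t'\le n$, at least $n-4\ell\ge T/2$ indices $u$ have both $(t,u)$ and $(t',u)$ in $\mathcal S$. Average the inequality $(y_t-y_{t'})^2\le2(y_t-y_u)^2+2(y_{t'}-y_u)^2$ over these $u$, and sum over $t$ and $t'$. This gives
\[
8\sum_{\mathcal S}(y_t-y_u)^2\ge\sum_{t,t'\le n}(y_t-y_{t'})^2\ge2T^2v^\top\Omega v-8C_V^2m'T .
\]
Since $f_t\ge1/\Lambda$ and $m'/T\to0$, we have $\overline H\succeq c\,\mathrm{Id}$ with probability tending to one.

\emph{Conclusion.} With probability tending to one, $\beta_0$ is feasible in Step 2. Then $\norm{\widehat\beta-\beta_0}\le2T^{-1/8}$ and $\norm{\widehat s(\widehat\beta)}\le\norm{\widehat s(\beta_0)}$. By \eqref{eq:lin},
\[
\{c-O_p(CT^{-1/8})\}\norm{\widehat\beta-\beta_0}\le2\norm{\widehat s(\beta_0)}=O_p(C\eta),
\]
which proves the second claim.
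\end{proof}

\end{document}
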